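# Exact Robust Pooling: A Sharp Exponential Bound on the Worst-Case Memory Window

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamical Kernel Attention (DKA) estimates an Ornstein–Uhlenbeck state with memory length $\ell$, and to fixed relative accuracy it needs only the last $O(\ell\log\ell)$ tokens of any input. It combines tokens as if they were independent, and pooling them exactly has been proposed as an improvement. We determine what exact robust pooling costs. In fixed dimension $d$, as $\ell\to\infty$, the posterior mean under DKA's bounded penalty needs a window of $\exp((\lambda+o(1))d\ell)$ tokens in the worst case over all inputs, where $\lambda=1.1996\ldots$ solves $\lambda\tanh\lambda=1$. Under Student-$t$ noise with $\nu$ degrees of freedom, the exponent is $(\lambda+o(1))(\nu+d)\ell\log\ell$. Even tokens bounded by a large constant force a window of $\exp(\Omega(\sqrt\ell))$.

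## 1 Introduction

A stable process forgets its past at a fixed rate. If an estimator of the process does the same, its old tokens can be deleted. DKA (Racioppo, 2026a) has this property. For a head with decay rate $\mu$, memory length $\ell\approx1/(2\mu)$ and a fixed null slot, evicting the tokens beyond lag $T$ changes the output by $O(\ell^2e^{-\mu T})$ times the largest value norm, on every input.

DKA gets its update from two approximations. Its composite likelihood ignores the forcing that tokens share, and its robust weights are evaluated once, at the query. Racioppo suggests accounting for the shared forcing in future work. Removing both approximations leads to the posterior mean under Gaussian dynamics and heavy-tailed observation noise. We ask how much of the eviction guarantee survives.

Under that posterior, two conflicting trajectories can each explain half of the tokens and reject the rest as outliers. A single old token then decides between them, and the decision persists for a time exponential in $\ell$. For fixed dimension, a fixed penalty from a class containing both of DKA's, and large $\ell$, our contributions are:

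**(i)** Two exponentially long inputs that differ only in their oldest token, yet whose estimates differ by a constant fraction of the token norm. This needs only that the bound $B$ on token norms exceed a constant (Theorem 2(i)).

**(ii)** A matching upper bound over all inputs, which determines the logarithm of the window up to a factor $1+o(1)$ for every $B\ge\log\ell$, including $B=\infty$ (Theorem 2(ii)).

**(iii)** The same lower bound on depth times window, for any sliding-window network that approximates this posterior mean on every input (Corollary 3).

## 2 Related Work

**Attention and state estimation.** Goel and Bartlett (2024) approximate the Kalman filter by a Transformer. Robust Filter Attention (Racioppo, 2026b) and DKA derive attention from robust estimation. Recent cache lower bounds (Chen et al., 2026; Liberty et al., 2026) concern the storage needed to approximate softmax attention. We study how far back the exact robust estimator must read.

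**Filter stability.** For linear Gaussian dynamics and smooth log-concave likelihoods, filters started from two points contract at least at the signal's rate, for every observation sequence (Whiteley, 2021). Without log-concavity, forgetting has been proved through projective contraction (Atar and Zeitouni, 1997) and local Doeblin conditions (Douc et al., 2009). Those results are upper bounds whose rates depend on minorization constants. Student-$t$ filters are known to have multimodal posteriors (Meinhold and Singpurwalla, 1989). We know of no earlier matching bounds on their worst-case forgetting time.

**Tunneling.** The eigenvalue splitting of a fixed double well is governed by a least action (Harrell, 1980; Simon, 1984). Our lower bound adapts this mechanism. Kirsch and Simon (1985) bound the splitting uniformly over static one-dimensional potentials. Our upper bound must cover potentials that change with every token, and it attains the sharp constant. It uses the path exchange of Karlin and McGregor (1959) and the cross ratio of Birkhoff (1957). The main new step is an average over the time of the exchange.

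## 3 Method

We first pool exactly with fixed weights, which preserves the window. We then let the posterior decide which tokens are outliers.

### 3.1 Model

We use one isotropic DKA head in its rotating frame, with the stationary variance scaled to one. The states $x_t\in\mathbb R^d$ satisfy

$$
x_1\sim\mathcal N(0,I),\qquad x_{t+1}=ax_t+\sqrt{1-a^2}\,\xi_t,\qquad a=e^{-\mu},\qquad \ell=\frac1{1-a^2},
$$

with independent standard Gaussian $\xi_t$. An input is any finite sequence $y=(y_1,\dots,y_n)$ with $|y_t|\le B$, where $B$ may be infinite.

Fix $\varepsilon>0$. The *window* of an estimator of $x_n$ is the least $T$ such that keeping only the last $T$ tokens changes its output by at most $\varepsilon$ on every input.

### 3.2 Fixed Weights

Suppose each token receives a weight $w_t\ge0$ that is unaffected by evicting other tokens, as DKA's query–key weights are. Exact pooling multiplies the prior on paths by $\prod_t e^{-w_t|y_t-x_t|^2/2}$ and returns the mean of $x_n$. We record a standard property of linear filtering for comparison.

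**Proposition 1 (Fixed weights).** *For any weights, keeping only the last $T\ge1$ tokens changes this estimate by at most $2Be^{-\mu T}$ (Appendix A).*

### 3.3 Robust Likelihood

We now compare each token with its own state through a penalty $f$. The posterior is the prior on paths multiplied by $\prod_t e^{-f(|y_t-x_t|)}$ and normalized. We write $m(y)$ for its mean of $x_n$.

At zero lag, DKA's bounded penalty and its Student-$t$ factor are

$$
f_{\rm bd}(s)=\frac d2\Big[1-\Big(1+\frac{s^2}{\nu\eta^2}\Big)^{-\nu/d}\Big],
\qquad
f_{\rm St}(s)=\frac{\nu+d}2\log\Big(1+\frac{s^2}{\nu\eta^2}\Big).
$$

We call $f$ *robust* if it is continuously differentiable on $[0,\infty)$, is not identically zero, and for some $K$ satisfies

$$
f(0)=0,\qquad 0\le f'(s)\le\frac K{1+s},\qquad \lim_{s\to\infty}\frac{f(s\log s)}{f(s)}=1. \tag{1}
$$

Both penalties above are robust for all $\nu,\eta>0$.

### 3.4 Memory

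Let $\lambda>0$ solve $\lambda\tanh\lambda=1$. Define

$$
\Lambda=f\big(\min\{B,\sqrt\ell\}\big),\qquad
\beta=\min\Big\{B\sqrt{\frac{\mu}{2\Lambda}},\ \frac1\lambda\Big\},\qquad
b=\beta\sqrt{\frac{2\Lambda}\mu}\le B,
$$

$$
A=\frac\Lambda\mu\Big(\beta+(1-\beta^2)\operatorname{artanh}\beta\Big).
$$

Here $\Lambda$ is the cost of rejecting one token, and $b$ is the token norm in the worst input. When $\beta=1/\lambda$, the formula reduces to $A=\lambda\Lambda/\mu$.

**Theorem 2 (Memory of exact robust pooling).** *Fix $d$ and a robust penalty $f$. There is $c>0$ such that, for every $\delta\in(0,1)$, the following hold with some $M=M(d,f,\delta)$.*

*(i) If $B,\ell\ge M$, there are two inputs $y,y'$ of equal length at least $e^{(1-\delta)A}$, with all tokens of norm $b$, that differ only in the sign of the oldest token and satisfy $|m(y)-m(y')|\ge cb$ (Appendix C).*

*(ii) If $\ell\ge M$ and $B\ge\log\ell$, any two inputs that share at least their last $e^{(1+\delta)A}$ tokens satisfy $|m(y)-m(y')|\le2/\ell$ (Appendix D).*

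The two inputs in (i) have the same proper suffixes, so any eviction changes the estimate on one of them by at least $cb/2$. Hence the window is $e^{(1+o(1))A}$ whenever $B\ge\log\ell$. Table 1 lists the main cases. The upper bound in its third row follows from the case $B=\log\ell$.

**Table 1:** Windows as $\ell\to\infty$, with $d$, $f$ and $\varepsilon$ fixed.

| Estimator | Token norms | Window |
|---|---|---|
| DKA (Racioppo, 2026a) | $2\le B<\infty$ | $O(\ell\log(\ell B))$ |
| Exact, fixed weights | $2\le B<\infty$ | $O(\ell\log B)$ |
| Exact, robust $f$ | $B$ fixed and large | $\exp(\ell^{1/2+o(1)})$ |
| Exact, robust $f$ | $\log\ell\le B=o(\sqrt\ell)$ | $\exp\big((2+o(1))B\sqrt{\ell f(B)}\big)$ |
| Exact, $f_{\rm bd}$ | unrestricted | $\exp\big((\lambda+o(1))d\ell\big)$ |
| Exact, $f_{\rm St}$ | unrestricted | $\exp\big((\lambda+o(1))(\nu+d)\ell\log\ell\big)$ |

**Corollary 3 (Sliding-window networks).** *In the setting of Theorem 2(i), consider a causal network whose positions interact only through attention over the last $T$ positions. If its output is at distance less than $cb/2$ from $m$ on every input, its depth times $T$ is at least $e^{(1-\delta)A}$, for any width and positional encoding.*

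Otherwise the oldest token lies outside the receptive field, and the network gives $y$ and $y'$ the same output.

**Interpretation.** The worst input alternates between two opposite points of norm $b$. A path resting at one of them rejects half of the tokens and resists the decay, at a cost of about $\Lambda/2+\mu b^2/4$ per step. A path that crosses in $2s$ steps rejects every token on the way. Its extra cost is about

$$
\Psi(s)=\tfrac12b^2\coth(\mu s)+s\big(\Lambda-\tfrac12\mu b^2\big),
$$

and $A$ is the minimum of $\Psi$. Moving the points apart lengthens the crossing, but it also makes resting more expensive. These effects balance at $\beta=1/\lambda$.

## 4 Conclusion

Exact pooling is compatible with DKA's eviction guarantee as long as the robust weights are fixed in advance. Under the full robust posterior, the worst-case window is exponentially longer. For $B\ge\log\ell$, no input exceeds the leading exponent of a simple alternating sequence.

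The results are asymptotic in $\ell$ for fixed dimension and penalty. Like DKA's guarantee, they range over all inputs, and the alternating input is atypical under the model. They limit windows and do not exclude a compressed recurrent state. For fixed large $B$, we determine the logarithm of the window only up to a factor $\ell^{o(1)}$.

## Appendix Contents

**Appendix A: Pooling with Fixed Weights.** *Proof of Proposition 1.*

**Appendix B: Scales, Kernels, and Tails.** *Estimates used in both parts of Theorem 2.*

**Appendix C: An Input with Long Memory.** *Proof of Theorem 2(i).*

**Appendix D: Forgetting on Every Input.** *Proof of Theorem 2(ii).*

## A Pooling with Fixed Weights

**Setting.** For $n\ge2$, the prior precision $P$ of one coordinate of the path is tridiagonal. Its off-diagonal entries are $-\ell a$. Its diagonal entries are $\ell(1+a^2)$, except that the first and last are $\ell$. Its row sums are positive.

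**Proof.** Assume $n>T$ and let $D=\operatorname{diag}(w_t)$. The posterior mean path is $(P+D)^{-1}Dy$. The matrix $P+D$ is strictly diagonally dominant with nonpositive off-diagonal entries, so its inverse is nonnegative. Since $D\mathbf1\le(P+D)\mathbf1$, every posterior mean has norm at most $B$.

Eviction sets the old weights to zero. The difference $\Delta$ of the two mean paths satisfies $((P+D)\Delta)_t=0$ for $t>n-T$. Solving backward gives $\Delta_t=\alpha_t\Delta_{t-1}$, where

$$
\alpha_n=\frac a{1+w_n/\ell},\qquad \alpha_t=\frac a{1+a^2+w_t/\ell-a\alpha_{t+1}}.
$$

By induction, $0\le\alpha_t\le a$. Hence $|\Delta_n|\le a^T|\Delta_{n-T}|\le2Ba^T$. $\square$

## B Scales, Kernels, and Tails

**Setting.** Limits are taken as $\min\{B,\ell\}\to\infty$, uniformly over inputs, lengths and times. The positive constants $C,c'$ may change from line to line. They depend only on $d$, $f$, and the fixed parameters $\delta,\zeta$ where these appear. Put

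$$
\sigma=\operatorname{artanh}\beta\le\lambda,\qquad r=b/\log^3b .
$$

**Scales.** By (1), $\Lambda_0\le\Lambda\le C\log\ell$ for a constant $\Lambda_0>0$. Also $b\to\infty$ and $b\le C\sqrt{\ell\log\ell}$. Since $\sigma\asymp\beta$,

$$
A\asymp b\sqrt{\Lambda/\mu}\asymp\sigma\Lambda/\mu\asymp b^2/\sigma,
\qquad c'\sqrt\ell\le A\le C\ell\log\ell. \tag{2}
$$

In particular $b^2=O(A)$ and $\ell^C=e^{o(A)}$.

The number $b$ is within a factor $C\sqrt{\log b}$ of $\min\{B,\sqrt\ell\}$. Applying the limit in (1) a bounded number of times gives

$$
f(s)=(1+o(1))\Lambda\qquad\text{for }b/\log^4b\le s\le b\log^4b. \tag{3}
$$

Finally, $\mu b^2/2=\beta^2\Lambda$. The function $\Psi$ is convex and its derivative vanishes where $\tanh\mu s=\beta$, so

$$
\Psi(s)=\tfrac12b^2\coth(\mu s)+s(1-\beta^2)\Lambda\ge\Psi(\sigma/\mu)=A\qquad(s>0). \tag{4}
$$

**Kernels.** Let $\varphi(x)=(2\pi)^{-d/4}e^{-|x|^2/4}$. Let $k_j(x,x')$ be the prior's $j$-step transition density multiplied by $\varphi(x)/\varphi(x')$. The prior density of a path is then $\varphi(x_1)\prod_tk_1(x_t,x_{t+1})\,\varphi(x_n)$. Expanding the squares gives Mehler's formula,

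$$
k_j(x,x')=c_j\exp\Big(-\tfrac18\coth\tfrac{\mu j}2\,|x-x'|^2-\tfrac18\tanh\tfrac{\mu j}2\,|x+x'|^2\Big), \tag{5}
$$

with $(2\pi)^{-d/2}\le c_j\le\ell^{d/2}$. For one step this can be written as

$$
k_1(x,x')=e^{\mu d/2}\,q(x-x')\,e^{-\kappa(|x|^2+|x'|^2)/2},\qquad\kappa=\tfrac12\tanh\tfrac\mu2, \tag{6}
$$

where $q\le\ell^{d/2}$ is the density of $\mathcal N(0,2\sinh\mu\,I)$. The operator with kernel $k_1$ fixes $\varphi$ and has norm one on $L^2(\mathbb R^d)$, being unitarily equivalent to a stationary Markov operator.

**Lemma 4 (Tails).** *There is a constant $C_0$ such that, with $R=\min\{B+C_0\sqrt{\log\ell},\ \sqrt\ell\log^2\ell\}$ and $\ell$ large, the posterior of every input satisfies, at every time $t$,*

$$
\mathbb E|x_t|^2\le\ell^2,\qquad\Pr(|x_t|>R)\le\ell^{-8}.
$$

**Proof.** *Arbitrary tokens.* Under the prior, $x_j=a^{|j-t|}x_t+\epsilon_j$, with $(\epsilon_j)$ independent of $x_t$. The posterior density of $x_t$ is therefore proportional to $e^{-|x|^2/2}L(x)$, where

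$$
L(x)=\mathbb E\prod_je^{-f(|y_j-\epsilon_j-a^{|j-t|}x|)}.
$$

By (1), $|f(|z+z'|)-f(|z|)|\le K\log(1+|z'|)$. Hence

$$
\Big|\log\frac{L(x)}{L(0)}\Big|\le2K\sum_{j\ge0}\log(1+a^j|x|)\le C\ell\log^2(2+|x|).
$$

Bounding the normalizer by its integral over the unit ball, the density is at most $\exp(-|x|^2/2+C\ell\log^2(2+|x|))$. This is at most $e^{-|x|^2/4}$ for $|x|\ge\sqrt\ell\log^2\ell$. The moment bound follows, as does the tail bound when $R=\sqrt\ell\log^2\ell$.

*Bounded tokens.* We use the Holley–Preston inequality (Preston, 1974). If probability densities on $\mathbb R^n$ satisfy

$$
\pi'(z\vee z')\,\pi(z\wedge z')\ge\pi'(z)\,\pi(z')\qquad\text{for all }z,z',
$$

then every increasing event is at least as likely under $\pi'$ as under $\pi$.

Fix a unit vector $e$, put $z_j=\langle e,x_j\rangle$, and condition on the components orthogonal to $e$. The posterior of $z$ is $\pi(z)\propto\pi_0(z)\prod_jg_j(z_j)$, where $\pi_0$ is the scalar prior and each $g_j$ is positive and nonincreasing on $[B,\infty)$. Take

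$$
\pi'(z)\propto\pi_0(z-h)\,\mathbf1\{\min_jz_j\ge B\},\qquad h_j=B+2\sqrt{\log\ell}\,\cosh\mu(j-t).
$$

Three facts give the required inequality.

- We have $\pi_0(z\vee z')\pi_0(z\wedge z')\ge\pi_0(z)\pi_0(z')$, because $P$ has nonpositive off-diagonal entries.
- The ratio $\pi_0(z-h)/\pi_0(z)\propto e^{\langle Ph,z\rangle}$ is increasing, because $Ph\ge0$. Indeed, the cosh term contributes zero in the interior rows, as $1+a^2=2a\cosh\mu$. It contributes a nonnegative amount in the end rows, as consecutive values have ratio at most $1/a$.
- If $z_j\ge B$, then $g_j(z_j\wedge z_j')\ge g_j(z_j')$.

Under $\pi_0(z-h)$, the constraint fails with probability at most $\sum_{j\in\mathbb Z}\ell^{-2\cosh^2\mu j}\le C/\ell\le1/2$. Thus

$$
\Pr\big(\langle e,x_t\rangle>B+2\sqrt{\log\ell}+s\big)\le2e^{-s^2/2}\qquad(s\ge0).
$$

Take a $1/\ell$-net of the unit sphere with at most $(3\ell)^d$ points. Since $R\le\ell$, the event $|x_t|>R$ implies $\langle e,x_t\rangle>R-1$ for some $e$ in the net. A union bound completes the proof for large $C_0$. $\square$

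## C An Input with Long Memory

**Setting.** Let $\mathbf b=(b,0,\dots,0)$. Let $Y_n$ consist of $n$ tokens alternating between $\pm\mathbf b$ and ending in $\mathbf b$. The *weight* of a set of paths is its unnormalized posterior mass, and $Z_n$ is the total weight for $Y_n$. The two *wells* are the balls of radius $r$ about $\pm\mathbf b$, and $\mathcal W$ is their union. Outside $\mathcal W$, each token's factor is at most $e^{-f(r)}$.

Multiplying each state by the sign of its token makes the input constant and preserves $\mathcal W$. In these coordinates, set

$$
g(x)=e^{-f(|\mathbf b-x|)/2},\qquad N(x,x')=g(x)\,k_1(x,-x')\,g(x'),\qquad h=g\varphi .
$$

Then $Z_n=\langle h,N^{n-1}h\rangle$. The kernel $N$ is symmetric, positive and square integrable. Its operator norm $\theta\le1$ is therefore an eigenvalue, with a nonnegative unit eigenfunction $\psi$. Put $\chi=e^{-f(r)}/\theta$.

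**Lemma 5 (Total weight).** *We have $\chi\le e^{-(1-\beta^2-o(1))\Lambda/2}\le e^{-\Lambda/7}$, and for every $n$,*

$$
\theta^ne^{-b^2/2-o(A)}\le Z_n\le\theta^{n-1}.
$$

**Proof.** Test $N$ between the indicators of the balls of radius $\ell^{-1/4}$ about $\mathbf b$ and $-\mathbf b$. On the first ball $g=1-o(1)$, and on the second $g\ge e^{-f(3b)/2}$. The density $q$ has width $O(\ell^{-1/2})$, and $\kappa\le\mu/4$. By (6) and (3),

$$
\theta\ge(1-o(1))\,e^{-f(3b)/2-\mu(b+1)^2/4}=e^{-(1+\beta^2+o(1))\Lambda/2}.
$$

This gives the bounds on $\chi$, since $\beta^2\le\lambda^{-2}<5/7$. It also gives $\theta\ge\ell^{-C}$.

Next, $\theta=\langle\psi,N\psi\rangle\le\|g\psi\|^2\le\int_{\mathcal W}\psi^2+e^{-f(r)}$, so $\int_{\mathcal W}\psi^2\ge\theta(1-\chi)\ge\ell^{-C}$. The eigenvalue equation and Cauchy–Schwarz give $\psi(x)\le\theta^{-1}k_2(x,x)^{1/2}\le\ell^C$. Hence $\int_{\mathcal W}\psi\ge\ell^{-C}$. On $\mathcal W$, both $h$ and $\varphi$ equal $e^{-b^2/4+o(A)}$, so $\langle h,\psi\rangle\ge e^{-b^2/4-o(A)}$.

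For odd $n$, the operator $N^{n-1}$ is positive semidefinite, so $Z_n\ge\theta^{n-1}\langle h,\psi\rangle^2$. For even $n$, use $Z_n\ge Z_{n+1}$, which holds because every factor is at most one. The upper bound follows from $\|h\|\le1$. $\square$

Fix $\zeta\in(0,1/4)$. In the original coordinates, call a path *settled* if its first coordinate keeps one sign $s$ throughout, and both of its endpoints lie within $\zeta b$ of $s\mathbf b$.

**Lemma 6 (Crossings are rare).** *For $\ell^2\le n\le3e^{(1-\delta)A}$, the posterior of $Y_n$ gives the unsettled paths probability at most $e^{-c'A}$.*

**Proof.** The function $F_t=\mathbf1_{\mathcal W}N^{t-1}h$ is the weight of an initial segment of $t$ states that ends in $\mathcal W$. Split it according to the time $j$ of the first visit to $\mathcal W$. Since $k_1$ fixes $\varphi$, the weight up to that visit is at most $e^{-(j-1)f(r)}\varphi\mathbf1_{\mathcal W}$. Thus

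$$
\|F_t\|_2\le\theta^{t-1}\sum_{j\ge1}\chi^{j-1}\,\|\varphi\mathbf1_{\mathcal W}\|_2 .
$$

As $\mathcal W$ has volume at most $\ell^C$,

$$
\int F_t\le\theta^te^{-b^2/4+o(A)}. \tag{7}
$$

By symmetry of $N$, the same bound holds for a final segment that starts in $\mathcal W$. Up to a null set, an unsettled path is of one of three kinds.

*It never visits $\mathcal W$.* The weight is at most $\theta^n\chi^n$. By Lemma 5, the probability is at most $\chi^ne^{CA}\le e^{-A}$.

*It changes sign between consecutive visits, at times $t$ and $t+j$.* Fix the states $x,x'\in\mathcal W$ at these times, in the original coordinates, and consider the product of the kernels $k_1$ between them. If $x$ and $x'$ lie in opposite wells, its integral is at most $k_j(x,x')$.

If they lie in the same well, choose one of the $j$ steps at which the sign changes, and reflect the first coordinate after that step. By (6), this does not decrease the product, and it moves $x'$ to the opposite well. In both cases (5) bounds the integral by $j\ell^{d/2}\exp(-\frac12(b-r)^2\coth\frac{\mu j}2)$.

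The $j-1$ intermediate tokens contribute at most $e^{-(j-1)f(r)}$. Applying (7) on both sides and dividing by $Z_n$, the probability is at most

$$
n\,e^{o(A)}\sum_{j\ge1}j\,\chi^j\exp\Big(-\tfrac12(b-r)^2\coth\tfrac{\mu j}2\Big).
$$

By Lemma 5 and (4), each term is at most $je^{-(1-o(1))\Psi(j/2)}\le je^{-(1-o(1))A}$. We use this for $j\le\ell^2$. The remaining terms sum to at most $e^{-c'\ell^2}$, since $\chi\le e^{-\Lambda_0/7}$. The probability is therefore at most $e^{-(\delta-o(1))A}$.

*After its last visit, or before its first, it moves more than $\zeta b$ from the center of that well.* Let this end segment have $j$ steps. By (7) and Lemma 5, the probability is at most $e^{o(A)}\sum_j\chi^jp_j$, where $p_j$ is the largest prior probability of such a move within $j$ steps from a point of the well.

Let $j_0=\zeta\sigma/(10\mu)$. The terms with $j>j_0$ sum to at most $Ce^{-\Lambda j_0/7}\le e^{-c'A}$, by (2). Within $j_0$ steps, the prior mean stays within $r+\mu j_0(b+r)\le\zeta b/2$ of the center, and each coordinate has variance at most $\sigma$. So for $j\le j_0$,

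$$
p_j\le2dj\,e^{-\zeta^2b^2/(8d\sigma)}\le e^{-c'A}.
$$

Summing over the three kinds proves the lemma. $\square$

**Proof of Theorem 2(i).** *Choice of length.* By Lemma 5, $Z_n/\theta^n$ lies in $[e^{-CA},e^{CA}]$. Among any $\ell^2$ consecutive even integers, one therefore satisfies

$$
Z_{n+2}\ge e^{-2CA/\ell^2}\theta^2Z_n=(1-o(1))\,\theta^2Z_n .
$$

Choose such an $n$ in $[e^{(1-\delta)A},2e^{(1-\delta)A}]$. Let $y=Y_{n+1}$, which is $Y_n$ preceded by $\mathbf b$. Let $y'$ be $Y_n$ preceded by $-\mathbf b$.

*The first input.* Let $Z_j^\pm$ be the weight, for $Y_j$, of the paths whose first coordinate always has sign $\pm$. For even $j$, reversing time and negating the states preserves the posterior. So $Z_j^+=Z_j^-$, and by Lemma 6 both equal $(\frac12-o(1))Z_j$ for $j=n$ and $j=n+2$.

The oldest token of $Y_{n+1}$ is $\mathbf b$, and that of $Y_{n+2}$ is $-\mathbf b$. A state of the opposite sign is at distance at least $b$ from its token. Hence

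$$
Z_{n+1}^-\le e^{-f(b)}Z_n^-,\qquad Z_{n+2}^+\le e^{-f(b)}Z_{n+1}^+ .
$$

It follows that

$$
\frac{Z_{n+1}^+}{Z_{n+1}^-}\ge e^{2f(b)}\frac{Z_{n+2}^+}{Z_n^-}\ge(1-o(1))\chi^{-2}\ge e^{\Lambda/4}.
$$

Unsettled paths contribute $o(1)$ to the mean, by Lemmas 4 and 6 and Cauchy–Schwarz. The first coordinate of $m(y)$ is thus at least $(\tanh(\Lambda/8)-\zeta-o(1))b$.

*The second input.* On its last $n$ states, the posterior of $y'$ is that of $Y_n$ reweighted by

$$
L(x_1)=\mathbb E\,e^{-f(|\mathbf b+x_0|)},\qquad x_0\sim\mathcal N(ax_1,I/\ell).
$$

On negative settled paths, $L\ge(1-o(1))e^{-f(b)}$. On positive settled paths, $L\le e^{-f(b)}+e^{-c'\ell}=(1+o(1))e^{-f(b)}$. Since $L\le1$ and $e^{-f(b)}\ge\ell^{-C}$, the unsettled paths still have probability at most $e^{-c'A}$.

The two signs were equally likely before reweighting, so the positive sign now has probability at most $\frac12+o(1)$. The first coordinate of $m(y')$ is thus at most $(\zeta+o(1))b$.

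Taking $\zeta=\frac15\tanh(\Lambda_0/8)$ proves the claim with $c=\frac12\tanh(\Lambda_0/8)$. $\square$

## D Forgetting on Every Input

**Setting.** Assume $B\ge\log\ell$. The radius of Lemma 4 then satisfies

$$
\log\ell\le R\le Cb\log^2b,\qquad\text{and}\qquad R\le(1+o(1))b\ \text{ if }\beta<1/\lambda. \tag{8}
$$

For a block of $n=\lceil\ell^3\rceil$ arbitrary tokens, define

$$
G(x_0,x_n)=\int\prod_{t=1}^nk_1(x_{t-1},x_t)\,e^{-f(|y_t-x_t|)}\,dx_1\cdots dx_{n-1}.
$$

Let $G^\circ$ be the same integral restricted to paths with $|x_t|\le R$ for $0\le t\le n$.

**Lemma 7 (Exchange).** *There is $\rho=e^{-(2+o(1))A}$, independent of the tokens, such that for all $x,x',z,z'$,*

$$
G(x,z')\,G(z,x')\ge\rho\,G^\circ(x,x')\,G^\circ(z,z').
$$

**Proof.** The product on the right is the weight of pairs of paths $(x_t),(z_t)$ in the ball of radius $R$. Put

$$
v_t=(x_t+z_t)/\sqrt2,\qquad u_t=(x_t-z_t)/\sqrt2 .
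$$

Both have norm at most $\sqrt2R$. By (5), this orthogonal change of variables turns the kernel factors into $k_1(v_{t-1},v_t)\,k_1(u_{t-1},u_t)$. The pair's token factor $\gamma_t(v_t,u_t)$ is even in $u_t$. Negating $u$ from some time onward exchanges the ends of the two paths.

*Token factors.* Let $\underline\gamma_t$ be the minimum token factor over pairs of points of norm at most $3R$. Replacing an original point by such a point changes its distance $s$ from $y_t$ by at most $4R$. If $s\ge b\log^3b$, the penalty rises by at most $4KR/s=o(1)$. Otherwise (3) shows that it rises by at most $(1+o(1))\Lambda$, and by only $o(\Lambda)$ if $s\ge r/2$.

When $|u_t|>r$, at least one of the two points has $s\ge r/2$. Hence, for some $\Lambda'=(1+o(1))\Lambda$,

$$
\gamma_t\le e^{2\Lambda'}\underline\gamma_t\ \text{ always},\qquad
\gamma_t\le e^{\Lambda'}\underline\gamma_t\ \text{ if }|u_t|>r. \tag{9}
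$$

*Exchange on an interval.* Take a set $\mathcal E$ of pairs and an interval $[i,j]\subseteq[0,n]$. Fix all $v_t$, and fix $u_t$ for $t\le i$ and $t\ge j$. Consider the product of the factors $k_1(u_{t-1},u_t)$ for $i<t\le j$ and $\gamma_t$ for $i<t<j$. Let $I_{\rm old}$ be its integral over the interior $u_t$, restricted to $\mathcal E$. Let $I_{\rm new}$ be its unrestricted integral, with $u_j$ replaced by $-u_j$.

Negating $u_t$ for all $t\ge j$ leaves every other factor unchanged. So if $I_{\rm old}\le e^\Delta I_{\rm new}$ for all values of the fixed variables, the weight of $\mathcal E$ is at most $e^\Delta G(x,z')G(z,x')$.

We may assume $I_{\rm old}>0$. Each point of the Gaussian bridge from $u_i$ to $-u_j$ has covariance at most $I$. Its mean has norm at most $\sqrt2R$, since the coefficients of the endpoints are nonnegative and sum to at most one. As $R\ge\log\ell$, the bridge stays within $R$ of its mean with probability at least $1/2$. Both new paths then lie in the ball of radius $3R$, so

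$$
I_{\rm new}\ge\tfrac12\,k_{j-i}(u_i,-u_j)\prod_{i<t<j}\underline\gamma_t. \tag{10}
$$

We now cover all pairs by at most $2(n+1)$ sets, each with $\Delta\le(2+o(1))A$.

*Pairs that come close.* For each $t$, let $\mathcal E$ be the set with $|u_t|\le r$. Choose an interval of length $J=\lceil\sqrt{rR/(\mu\Lambda)}\,\rceil\le n/2$ with $t$ as an endpoint. By (5),

$$
\frac{k_J(u_i,u_j)}{k_J(u_i,-u_j)}=\exp\frac{\langle u_i,u_j\rangle}{\sinh\mu J}\le\exp\frac{\sqrt2\,rR}{\mu J}.
$$

By (9) and (10), we can take

$$
\Delta=2\Lambda'J+\frac{\sqrt2\,rR}{\mu J}+\log2=O\big(\sqrt{rR\Lambda/\mu}+\Lambda\big).
$$

This is $o(A)$ by (2), because $rR=o(b^2)$.

*Pairs that stay apart.* Suppose $|u_t|>r$ for every $t$. Let $p=\lceil\sigma/\mu\rceil+1$, and for $p\le s\le n-p$ define

$$
D_s=\tfrac14\coth(\mu p)\big(|u_{s-p}|^2+|u_{s+p}|^2\big)-\kappa\sum_{|t-s|<p}|u_t|^2 .
$$

In $\sum_sD_s$, each $|u_t|^2$ with $2p\le t\le n-2p$ has coefficient

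$$
\tfrac12\coth(\mu p)-(2p-1)\kappa\ \le\ \Gamma:=\tfrac12\big(1/\beta-\sigma\big).
$$

Here we used $\coth\sigma=1/\beta$, $2p-1\ge2\sigma/\mu+1$ and $\kappa\ge\mu/4-\mu^3/48$. By the definition of $\lambda$, we have $\Gamma\ge0$, with equality when $\beta=1/\lambda$.

The other $4p$ times contribute at most $4p\coth(\mu p)R^2=O(\ell^2\log^4\ell)=o(n)$. Averaging over $s$, every such pair has some $s$ with $D_s\le2R^2\Gamma+1$.

For each $s$, let $\mathcal E$ be the set of pairs that stay apart and satisfy this bound, and take $[i,j]=[s-p,s+p]$. Write the kernels as in (6), and use the bound on $D_s$ to control $\kappa\sum_{i<t<j}|u_t|^2$ from below. The remaining product of densities $q$ integrates to at most $\ell^{d/2}$, and $\mu p=O(1)$. With (9), this gives

$$
I_{\rm old}\le\ell^C\exp\Big(2R^2\Gamma+2p\Lambda'-\tfrac14\coth(\mu p)\big(|u_i|^2+|u_j|^2\big)\Big)\prod_{i<t<j}\underline\gamma_t .
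$$

By (5), since $\tanh\le\coth$,

$$
k_{2p}(u_i,-u_j)\ge(2\pi)^{-d/2}\exp\Big(-\tfrac14\coth(\mu p)\big(|u_i|^2+|u_j|^2\big)\Big).
$$

So we can take $\Delta=2R^2\Gamma+2p\Lambda'+O(\log\ell)$. By (8), either $\Gamma=0$ or $R\le(1+o(1))b$. In both cases

$$
\Delta\le(1+o(1))\Big(b^2\big(1/\beta-\sigma\big)+\frac{2\sigma\Lambda}\mu\Big)=(2+o(1))A .
$$

Summing over the sets costs a factor $2(n+1)=e^{o(A)}$. $\square$

**Proof of Theorem 2(ii).** On the shared segment, the two posteriors are Markov chains with the same transitions, since a transition depends only on later tokens. Over one block, the transition kernel is

$$
S(x,x')=G(x,x')\,H'(x')/H(x),
$$

where $H$ and $H'$ are the total weights of the remaining path from the start and the end of the block. Define $S^\circ$ in the same way from $G^\circ$. The factors $H,H'$ cancel in Lemma 7, so that lemma also holds for $S,S^\circ$.

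Let $\pi,\pi'$ be the two laws at the start of a block, and suppose their total variation distance $\tau$ is at least $\ell^{-4}$. Write $\pi-\pi'=\tau(\pi_+-\pi_-)$, with probability densities $\pi_+\le\pi/\tau$ and $\pi_-\le\pi'/\tau$. Put $\alpha_\pm=\pi_\pm S$ and $\alpha_\pm^\circ=\pi_\pm S^\circ\le\alpha_\pm$. By Lemma 4, each $\alpha_\pm^\circ$ has mass at least $1-(n+1)\ell^{-8}/\tau\ge3/4$.

Let $U=\{\alpha_+>\alpha_-\}$ and $\omega=\alpha_+(U^c)+\alpha_-(U)$. The distance at the end of the block is $\tau(1-\omega)$. Integrate Lemma 7 over $x\sim\pi_+$, $z\sim\pi_-$, $x'\in U$ and $z'\in U^c$ to get

$$
\frac{\omega^2}4\ge\alpha_+(U^c)\,\alpha_-(U)\ge\rho\,\alpha_+^\circ(U)\,\alpha_-^\circ(U^c).
$$

If $\omega\le1/4$, the last two factors are each at least $1/2$, so $\omega\ge\sqrt\rho$. If $\omega>1/4$, the same conclusion holds because $\rho\to0$.

Each block thus multiplies the distance by at most $1-\sqrt\rho$ until it falls below $\ell^{-4}$, and no block increases it. This takes at most $\lceil4\rho^{-1/2}\log\ell\rceil$ blocks, or $e^{(1+o(1))A}$ tokens. For the laws $\pi,\pi'$ of the final state, Cauchy–Schwarz and Lemma 4 then give

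$$
|m(y)-m(y')|\le\Big(\int|\pi-\pi'|\Big)^{1/2}\Big(\int|x|^2(\pi+\pi')\Big)^{1/2}\le\big(2\ell^{-4}\cdot2\ell^2\big)^{1/2}=\frac2\ell .\qquad\square
$$
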